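\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\hinf}[1]{\|#1\|_{\mathcal H_\infty}}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\title{\bf Exact Minimax Constants for Frequency Domain Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Empirical Transfer Function Estimate (ETFE) identifies a strictly stable system in the $\mathcal H_\infty$ norm at the rate $N^{-1/3}$, up to logarithms. We ask how much data is wasted by smoothing the ETFE, and we answer by finding the minimax error, with its constant, over all bounded deterministic inputs and all estimators. For a scalar system with $\sum_t t|g_t|\le L$, input bound $D_u$, and sub-Gaussian colored noise of level $\sigma$, it is
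\[
(1+o(1))\Big(\frac{L\sigma^2\log N}{4\pi D_u^2N}\Big)^{1/3}.
\]
Among linear estimators the Bartlett lag window is optimal, but it needs $3\pi$ times more data. With at least two inputs and two outputs, $1/(4\pi)$ becomes $3/32$ and $3\pi$ becomes $8$. This contrasts with sup-norm estimation over H\"older classes, where linear smoothing is exactly minimax. We also find the exact cost of using a short prime input period. The main tool is a lemma which removes a small, learnable set of lags and leaves a frequency response with only polylogarithmically many peaks.
\end{abstract}

\section{Introduction}
Let the input $u_t\in\mathbb R^{d_u}$ and the output $y_t\in\mathbb R^{d_y}$ of a plant be related by
\begin{equation}\label{eq:system}
y_t=G(\mathrm q)u_t+v_t,\qquad G(\mathrm q)\triangleq\sum_{s\ge0}g_s\mathrm q^{-s},
\end{equation}
where $\mathrm q^{-1}$ is the unit delay, the real matrices $g_s$ are unknown, and $v_t$ is noise. We wish to recover $G(e^{j\omega})$ uniformly in $\omega$.

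The classical approach is to compute the ETFE and then interpolate or smooth it \cite{ljung,pintelon}. Tsiamis, Abdalmoaty, Smith and Lygeros \cite{tsiamis} gave a finite-sample analysis under periodic excitation. For strictly stable systems, they showed that a period of order $N^{1/3}$ and nearest-frequency interpolation give an $\mathcal H_\infty$ error of order $N^{-1/3}\sqrt{\log N}$. Retuning the period in their bound gives $(\log N/N)^{1/3}$. They left minimax lower bounds open. Bounds that match up to constants are known for finite impulse responses \cite{tu17,tu18}, and rates for infinite impulse responses in $\ell_p$ norms are in \cite{gold}. Recent frequency domain results treat low-order models \cite{honar} and multisine least squares \cite{gonzalez}.

Rates cannot tell us which window is best, or whether any window is efficient. These are questions about constants. For regression over H\"older classes, Korostelev \cite{korostelev} and Donoho \cite{donoho} found the exact sup-norm constant. It results from balancing the worst bias against the largest noise excursion, and a linear kernel estimator attains it. Sharp constants for adaptation over Sobolev classes are in \cite{tsybakov}. To our knowledge, the question has not been considered for strictly stable systems. We show that for them the same balance overestimates the error by a factor of two.

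\medskip\noindent The paper makes three contributions.\medskip

\textbf{The minimax constant.} We determine the asymptotically smallest $\mathcal H_\infty$ error over all designs and estimators, for any fixed input and output dimensions. The pseudorandom excitation of \cite{tsiamis}, with a period of order $N^{1/3}$, attains it when the ETFE is processed nonlinearly.

\textbf{The cost of periodicity.} We give the minimax error as an explicit function of the period, for prime periods. The loss vanishes only when the period grows faster than $(N/\log N)^{1/3}$.

\textbf{The cost of linearity.} We show that the Bartlett window is optimal among all linear estimators under all designs. It needs $3\pi$ times the minimal number of samples if the system has a single input or a single output, and $8$ times otherwise.

\medskip
Several tools are borrowed. Our test weights come from the optimal recovery view of linear functionals \cite{donoho2}. The lemma on peaks combines Maurey's sampling argument \cite{pisier}, a greedy iteration in the style of weak regularity \cite{frieze}, and minimum distance selection \cite{yatracos}. It is similar in spirit to Chang's theorem on large spectra \cite{chang}. The lower bounds use the truncated second moment method of signal detection \cite{ingster}.

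\textbf{Notation.} Let $[M]\triangleq\{0,\dots,M-1\}$ and $\Lambda\triangleq\log N$. The operator, Frobenius and nuclear norms are $\op\cdot$, $\fro\cdot$ and $\nuc\cdot$, and $\hinf G\triangleq\sup_\omega\op{G(e^{j\omega})}$. For real matrices, $\langle A,B\rangle\triangleq\tr(A^\top B)$. For sequences of real matrices,
\[
\langle w,b\rangle\triangleq\sum_t\langle w_t,b_t\rangle,\quad \|w\|_2^2\triangleq\langle w,w\rangle,\quad \|b\|_\star\triangleq\sum_tt\op{b_t},\quad b[\omega]\triangleq\sum_tb_te^{-j\omega t}.
\]
The sequence $b\one_S$ equals $b$ on $S$ and zero elsewhere. Asymptotic notation refers to $N\to\infty$ with $L,\sigma,D_u,d_u,d_y,\delta$ fixed. It is uniform over systems, noises, designs and frequencies.

\section{Problem formulation}
A \emph{design} is a collection of experiments of total length at most $N_{\rm tot}\triangleq d_uN$, whose inputs are deterministic and fixed in advance. Each experiment starts at $t=0$. The inputs before that time are unknown.

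\begin{assumption}[Noise]\label{as:noise}
The noise records of different experiments are independent. In each experiment, for all vectors $\xi_t\in\mathbb R^{d_y}$,
\[
\E\exp\Big(\sum_t\xi_t^\top v_t\Big)\le\exp\Big(\frac{\sigma^2}2\sum_t\|\xi_t\|^2\Big).
\]
\end{assumption}
This covers the model $v_t=H(\mathrm q)e_t$ of \cite{tsiamis}, with independent $K^2$-sub-Gaussian $e_t$, whenever $K\hinf H\le\sigma$. Our lower bounds use only white Gaussian noise of covariance $\sigma^2I$.

\begin{assumption}[Input bound]\label{as:input}
Every input, including those at negative times, satisfies $\|u_t\|\le D_u$.
\end{assumption}

\subsection{Empirical Transfer Function Estimate}
Take $d_u$ experiments of length $n$ whose inputs have period $M$ for $t\ge0$, where $M$ divides $n$. Let $Y_\ell$ be the matrix whose $i$th column is $n^{-1/2}\sum_{t\in[n]}y_t^{(i)}e^{-2\pi j\ell t/M}$, and define $U_\ell$ in the same way. The ETFE at $2\pi\ell/M$ is $Y_\ell U_\ell^{-1}$. Its inverse transform $\hat a$ estimates the aliased impulse response $a$:
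\begin{equation}\label{eq:alias}
\hat a_t\triangleq\frac1M\sum_{\ell\in[M]}Y_\ell U_\ell^{-1}e^{2\pi j\ell t/M},\qquad a_t\triangleq\sum_{k\ge0}g_{t+kM},\qquad t\in[M].
\end{equation}
Both are real. Let $P$ be the smallest prime with $P\ge N^{1/3}$, so that $P\asymp N^{1/3}$. We truncate $a$ and $\hat a$, or pad them with zeros, so that they are indexed by $[P]$. Our estimates are computed on the grid $\Gamma\triangleq\{2\pi i/P:i\in[P]\}$ and extended by taking the nearest grid point.

\subsection{Excitation Method}
Let $\tilde U_\ell\triangleq\sqrt{M/n}\,U_\ell$ be the transform of one period. We call the excitation \emph{flat} if
\[
\tilde U_\ell\tilde U_\ell^*\succeq\sigma_u^2I\quad\text{for all }\ell\in[M],\qquad\sigma_u=(1-o(1))D_u.
\]
For example, let $M$ be an odd prime and $\chi$ the Legendre symbol modulo $M$. Apply $D_u(\chi(t)+M^{-1/2})/(1+M^{-1/2})$ to one input at a time. The Gauss sum formula gives $\sigma_u=D_u/(1+M^{-1/2})$, so this excitation is flat as $M\to\infty$. Maximal length binary sequences with a suitable offset, as used in \cite{tsiamis}, are also flat.

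The \emph{flat design} of period $M\le\sqrt N$ runs such a group of $d_u$ experiments twice. The \emph{pilot} group has length $n_1\sim N/\Lambda$ and the \emph{main} group has length $n_2\sim N$. Both lengths are multiples of $M$, and $n_1+n_2\le N$.

\subsection{Objective}
\begin{assumption}[Strict stability]\label{as:stable}
The system satisfies $\|G\|_\star\triangleq\sum_tt\op{g_t}\le L$.
\end{assumption}
The response is then $L$-Lipschitz in $\omega$, so extending an estimate from $\Gamma$ adds at most $\pi L/P$ to its error. As in \cite{tsiamis}, an estimate may be any matrix-valued function on the unit circle.

\begin{problem}[Exact minimax error]
Fix $0<\delta<1/2$. Let $\mathcal E_N$ be the infimum of all $\epsilon$ for which some design and some estimator satisfy
\[
\Pr\big(\hinf{\hat G-G}>\epsilon\big)\le\delta
\]
for every system, noise and past input allowed by Assumptions \ref{as:noise}--\ref{as:stable}. Determine $\mathcal E_N$ up to a factor $1+o(1)$. Do the same for two restricted versions:
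\begin{itemize}
\item $\mathcal E_{N,M}$, where the design has at most $2d_u$ experiments, all with $M$-periodic inputs;
\item $\mathcal E_N^{\rm lin}$, where each $\hat G(e^{j\omega})$ is a linear function of the outputs.
\end{itemize}
\end{problem}

\section{Minimax guarantees}\label{sec:main}
Define
\[
\kappa\triangleq\begin{cases}4/(9\pi),&\min(d_u,d_y)=1,\\1/6,&\min(d_u,d_y)\ge2,\end{cases}\qquad
\epsilon_N\triangleq\Big(\frac{9\kappa}{16}\,\frac{L\sigma^2\log N}{D_u^2N}\Big)^{1/3},\qquad T_N\triangleq\frac{3L}{2\epsilon_N}.
\]
The coefficient $9\kappa/16$ is $1/(4\pi)$ in the first case and $3/32$ in the second.

\begin{theorem}[Minimax constant]\label{thm:main}
We have $\mathcal E_N\sim\epsilon_N$. This error is attained by the flat design with any period $M\le\sqrt N$ such that $M/T_N\to\infty$.
\end{theorem}

\begin{theorem}[Cost of periodicity]\label{thm:period}
Let $M\le\sqrt N$ be prime, and suppose that $\mu\triangleq M/(2T_N)$ is bounded away from zero. Then
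\[
\mathcal E_{N,M}\sim\varphi(\mu)\,\epsilon_N,\qquad
\varphi(\mu)\triangleq\begin{cases}\frac23\big(\mu^{-1}+\sqrt\mu\big),&\mu\le1,\\[2pt]1+\frac1{3\mu},&\mu\ge1.\end{cases}
\]
\end{theorem}

Since $T_N\asymp(N/\log N)^{1/3}$, a period of order $N^{1/3}$ is long enough to be optimal. The limit does not depend on $\delta$, and it depends on $d_y$ only through $\kappa$.

\begin{remark}
The results are asymptotic. The terms that we neglect are smaller than $\epsilon_N$ only by logarithmic factors, and the optimal estimator searches a family of quasi-polynomial size. We use it to establish the limit and do not propose it for moderate $N$.
\end{remark}

A simple model explains the gain from nonlinearity. Suppose that we observe $P$ means in standard Gaussian noise, and that only a few are nonzero. The noise reaches $z=\sqrt{2\log P}$ somewhere, but it is $o(z)$ at the nonzero means. Each mean is therefore either zero or close to its observation. If we keep the observations that clearly exceed $z$ and \emph{halve} the rest, the largest error is about $z/2$.

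The rest of this section reduces identification to that model and states the lemma behind the lower bounds. All proofs are in the Appendix. The lemmas hold for any window length $T\asymp T_N$. For Theorems \ref{thm:main} and \ref{thm:period} we use
\begin{equation}\label{eq:tuning}
T\triangleq\min(T_N,M/2),\qquad\tau^2\triangleq\frac{2\sigma^2\Lambda}{3D_u^2N},\qquad z\triangleq\tau\sqrt{\kappa T}.
\end{equation}
Substitution gives
\begin{equation}\label{eq:identities}
z=\frac{2L}{T_N}\sqrt{\frac T{T_N}},\qquad\frac LM+\frac12\Big(\frac LT+z\Big)=\varphi(\mu)\epsilon_N.
\end{equation}

\subsection{Aliasing and noise}
\begin{lemma}[ETFE coefficients]\label{lem:etfe}
We have $\|a\|_\star\le L$ and, for every $\omega$,
\begin{equation}\label{eq:bias}
\op{G(e^{j\omega})-a[\omega]}\le\frac2M\big(L-\|a\|_\star\big)+\frac LP.
\end{equation}
For flat experiments of length $n$, every fixed sequence $w$, and every $x\ge0$,
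\begin{equation}\label{eq:tail}
\Pr\Big(\langle w,\hat a-a\rangle>\frac{\|w\|_2}{\sigma_u\sqrt n}\big(\sigma x+2D_uL\sqrt{d_u}\big)\Big)\le e^{-x^2/2}.
\end{equation}
\end{lemma}
By \eqref{eq:bias}, aliasing can use only the part of the budget $L$ that $a$ leaves unused.

\subsection{Testing for a peak}
A \emph{profile} is a function $F(s,\theta)$ of $s\ge0$ and $\theta$ that is $2\pi$-periodic in $\theta$. We write
\[
F^\omega_t\triangleq F(t/T,\omega t),\qquad\iint F\triangleq\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^1F(s,\theta)\,ds\,d\theta.
\]
Call $\omega$ \emph{resonant} if $|1-e^{jn\omega}|<\Lambda^2/T$ for some integer $1\le n\le\Lambda$.

\begin{lemma}[Equidistribution]\label{lem:equi}
If $p>\Lambda$ is prime, any $p$ equally spaced frequencies on the circle include at most $\Lambda(1+p\Lambda^2/T)$ resonant ones. If $\omega$ is not resonant and $F$ is a scalar profile whose supremum and Lipschitz constant are $O(1)$, then
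\[
\frac1T\sum_{0\le t\le T}F_t^\omega=\iint F+o(1).
\]
\end{lemma}

Let $\mathcal U$ be the set of matrices $xy^*$ with unit vectors $x\in\mathbb C^{d_y}$ and $y\in\mathbb C^{d_u}$. For $Q\in\mathcal U$ define the profiles
\[
C_Q(\theta)\triangleq\re(e^{j\theta}Q),\qquad W_Q(s,\theta)\triangleq\Big(1-\frac s{\nuc{C_Q(\theta)}}\Big)_+C_Q(\theta),
\]
with $W_Q=0$ where $C_Q=0$. Then $\langle C_Q^\omega,b\rangle=\re\tr(Q^*b[\omega])$. Fix a $\Lambda^{-1}$-net $\mathcal Q\subset\mathcal U$ in the nuclear norm, with $|\mathcal Q|=\Lambda^{O(1)}$. By duality,
\begin{equation}\label{eq:net}
(1-\Lambda^{-1})\op{b[\omega]}\le\max_{Q\in\mathcal Q}\langle C_Q^\omega,b\rangle.
\end{equation}

\begin{lemma}[Test weights]\label{lem:weights}
The profiles $C_Q$ and $W_Q$ have zero mean in $\theta$ and are Lipschitz with a universal constant. They satisfy
\[
\nuc{W_Q}\le\nuc{C_Q}\le1,\qquad\nuc{C_Q-W_Q}\le s,\qquad\iint\fro{W_Q}^2\le\kappa.
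\]
There is $Q_0\in\mathcal U$ with $\fro{C_{Q_0}(0)}^2=\op{C_{Q_0}(0)}>0$ and
\begin{equation}\label{eq:extremal}
\iint\fro{W_{Q_0}}^2=\kappa,\qquad\iint s\op{W_{Q_0}}=\frac\kappa2,\qquad\iint\langle C_{Q_0},W_{Q_0}\rangle=\frac{3\kappa}2.
\end{equation}
\end{lemma}
For a scalar system, $W_Q^\omega$ is a sinusoid soft-thresholded at the level $t/T$. Unlike a windowed sinusoid, it also uses the data near $3\omega,5\omega,\dots$. This helps because the impulse response is real. The benefit disappears for $2\times2$ systems, since real $2\times2$ matrices contain a copy of the complex numbers.

\subsection{Isolating the peaks}
A strictly stable response can have many peaks of height $\epsilon_N$. For instance, place coefficients of size $LT^{-7/4}$ at the multiples of $T^{1/4}$ below $T$. This creates about $T^{1/4}$ peaks, although each coefficient lies far below the noise level $N^{-1/2}$. Thresholding the coefficients does not remove such a component. The next lemma does.

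\begin{lemma}[Few peaks]\label{lem:peaks}
From the pilot experiments one can compute a set $S\subset[P]$ with $|S|=O(P/\Lambda)$ such that the following holds with probability $1-o(1)$. For $b\triangleq a\one_{S^c}$, all but $\Lambda^{O(1)}$ frequencies $\omega\in\Gamma$ satisfy
\begin{equation}\label{eq:quiet}
\max_{Q\in\mathcal Q}\max\big\{\langle C_Q^\omega,b\rangle,\langle W_Q^\omega,b\rangle\big\}\le c_0N^{-1/3}.
\end{equation}
The constant $c_0$ depends only on the fixed parameters.
\end{lemma}
The lemma deletes lags, which guarantees $\|b\|_\star\le\|a\|_\star$. Subtracting a preliminary estimate could increase this norm and spoil the constant.

\subsection{The estimator}
Fix $\gamma>0$. Compute $S$ from the pilot group and $\hat a$ from the main group, and set
\[
\hat b\triangleq\hat a\one_{S^c},\qquad\rho\triangleq\frac LT+(1+\gamma)z-\frac{2L}M>0.
\]
\emph{Flag} $\omega\in\Gamma$ if it is resonant or if $\max_{Q\in\mathcal Q}\langle W_Q^\omega,\hat b\rangle>(1+\gamma)z$. Define
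\begin{equation}\label{eq:estimator}
\hat G(e^{j\omega})\triangleq(\hat a\one_S)[\omega]+
\begin{cases}\hat b[\omega],&\omega\text{ flagged},\\[2pt]
\frac12\min\big\{1,\rho/\op{\hat b[\omega]}\big\}\,\hat b[\omega],&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Hidden peaks}
The lower bounds rest on the fact that no design can detect a small peak at an unknown frequency. Call a real matrix profile \emph{smooth} if it has the form $h(s,\theta)=\sum_{0<|n|\le n_0}h_n(s)e^{jn\theta}$, with each $h_n$ infinitely differentiable and compactly supported in $(0,1)$.

\begin{lemma}[Hidden peak]\label{lem:hidden}
Fix a smooth profile $h$ with $\iint\fro h^2<1$. Let $p\ge2T$ be prime and $\Omega\triangleq\{(2i+1)\pi/p:i\in[p]\}$. Consider any design, with zero past inputs and white Gaussian noise of covariance $\sigma^2I$. There are an orthogonal matrix $R$ and a nonempty set $\Omega_0\subset\Omega$ of nonresonant frequencies with the following property.

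Let $\Omega'\subset\Omega_0$ satisfy $|\Omega'|\ge|\Omega_0|/\Lambda$, and let $\phi_\omega$ be any phases. Draw $\omega$ uniformly from $\Omega'$ and use the impulse response
\begin{equation}\label{eq:bump}
f^\omega_t\triangleq\tau T^{-1/2}\,h(t/T,\omega t+\phi_\omega)\,R.
\end{equation}
The law of the outputs is then within $o(1)$ in total variation of their law for the zero system, uniformly in $\Omega'$ and in the phases.
\end{lemma}

\section{Linear estimation}
Linear estimators include the interpolated ETFE of \cite{tsiamis}, every fixed smoothing of the ETFE, and least squares with any fixed quadratic regularizer. The window may depend on the frequency.

\begin{theorem}[Cost of linearity]\label{thm:linear}
In all dimensions,
\[
\mathcal E_N^{\rm lin}\sim\Big(\frac34\,\frac{L\sigma^2\log N}{D_u^2N}\Big)^{1/3}.
\]
Let $T$ solve $\tau\sqrt{T/6}=2L/T$. The error is attained by the flat design with any period $2T\le M\le\sqrt N$ and the Bartlett estimate
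\begin{equation}\label{eq:bartlett}
\hat G(e^{j\omega})=\sum_t(1-t/T)_+\,\hat a_te^{-j\omega t},\qquad\omega\in\Gamma.
\end{equation}
\end{theorem}

As the target accuracy tends to zero, the required sample size is proportional to the coefficient inside the cube root. The best linear method therefore needs $(3/4)/(9\kappa/16)$ times more data than the best method. This ratio is $3\pi$ if $\min(d_u,d_y)=1$ and $8$ otherwise. The factor $8$ comes from the halving in \eqref{eq:estimator}. The remaining factor $3\pi/8$ comes from the odd harmonics in the test weights.

\section{Conclusion and Future Work}
We found the exact asymptotic $\mathcal H_\infty$ error for strictly stable systems, together with the exact costs of a short period and of linear processing. Flat periodic excitation loses nothing if its period is long enough, while every linear estimator loses a constant factor.

Our noise class fixes only the level $\sigma$. For one given noise spectrum, the best input and the constant remain to be found. Other open questions are whether a fast algorithm attains $\epsilon_N$, whether requiring a causal estimate changes the constant, and what happens under randomized inputs.

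\appendix
\section{Proof of Lemma \ref{lem:etfe}}
Aliasing lowers every lag $s\ge M$ by at least $M$. Hence, both before and after truncation,
\[
\|a\|_\star\le L-M\sum_{s\ge M}\op{g_s}.
\]
Aliasing changes the response by at most $2\sum_{s\ge M}\op{g_s}$, and truncation changes it by at most $L/P$. This proves \eqref{eq:bias}.

Write the output as the periodic steady state plus $r_t+v_t$. The transient satisfies $\|r_t\|\le2D_u\sum_{s>t}\op{g_s}$, so $\sum_t\|r_t\|\le2D_uL$ in each experiment. Over the $d_u$ experiments, its Euclidean norm is at most $2D_uL\sqrt{d_u}$.

The linear map from the outputs to $\hat a$ sends the steady state to $a$. Its norm is at most $1/(\sigma_u\sqrt n)$, because Parseval's identity gives
\[
\|\hat a\|_2^2\le\frac1M\sum_\ell\fro{Y_\ell U_\ell^{-1}}^2\le\frac1{n\sigma_u^2}\sum_\ell\fro{Y_\ell}^2\le\frac1{n\sigma_u^2}\sum_{i,t}\|y_t^{(i)}\|^2.
\]
To obtain \eqref{eq:tail}, apply Cauchy--Schwarz to the transient and the Chernoff bound to the noise. \qed

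\section{Proof of Lemma \ref{lem:equi}}
Multiplication by $n<p$ maps $p$ equally spaced points bijectively onto $p$ equally spaced points. The arc $|1-e^{j\theta}|<\Lambda^2/T$ contains at most $1+p\Lambda^2/T$ of these. Summing over $n\le\Lambda$ gives the count.

For the second claim, replace $F$ by its Fej\'er mean in $\theta$ of degree $\lfloor\Lambda\rfloor$. This changes $F$ uniformly by $o(1)$. The resulting coefficients $F_n(s)$ are uniformly bounded and Lipschitz. The term $n=0$ gives a Riemann sum for $\iint F$. For $0<|n|\le\Lambda$, summation by parts gives
\[
\Big|\sum_{0\le t\le T}F_n(t/T)e^{jn\omega t}\Big|=O\big(|1-e^{jn\omega}|^{-1}\big)=O(T/\Lambda^2).
\]
These terms contribute $O(T/\Lambda)$ in total. \qed

\section{Proof of Lemma \ref{lem:weights}}
The matrix $C_Q$ is the average of two matrices of nuclear norm one, and so is its derivative. The matrix $C_Q-W_Q$ is the radial retraction of $C_Q$ onto the nuclear ball of radius $s$. This retraction is $2$-Lipschitz in the matrix and $1$-Lipschitz in $s$. Both profiles change sign under $\theta\mapsto\theta+\pi$. These facts give the pointwise claims and the zero means.

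Let $\nu\triangleq\nuc{C_Q(\theta)}\le1$. Direct integration gives
\begin{equation}\label{eq:three}
\int_0^1\!\fro{W_Q}^2ds=\frac{\nu\fro{C_Q}^2}3,\quad
\int_0^1\!s\op{W_Q}ds=\frac{\nu^2\op{C_Q}}6,\quad
\int_0^1\!\langle C_Q,W_Q\rangle ds=\frac{\nu\fro{C_Q}^2}2.
\end{equation}
Write $\tr(Q^\top Q)=re^{j\alpha}$, where $0\le r\le1$. Then $\fro{C_Q(\theta)}^2=\frac12(1+r\cos(2\theta+\alpha))$. Its mean is $1/2$, so $\iint\fro{W_Q}^2\le1/6$.

If $\min(d_u,d_y)=1$, then $\nu=\fro{C_Q}$. The mean of $(\frac12(1+r\cos2\theta))^{3/2}$ is even and convex in $r\in[-1,1]$. It is therefore largest at $r=1$, where it equals the mean of $|\cos\theta|^3$, namely $4/(3\pi)$. This gives the bound $4/(9\pi)$.

Let $e_1,e_2$ denote standard basis vectors. If $\min(d_u,d_y)=1$, take $Q_0=e_1e_1^\top$. Otherwise take $Q_0=\frac12(e_1+je_2)(e_1+je_2)^*$. Then $C_{Q_0}(\theta)$ is one half of a plane rotation, padded with zeros, so $\nu=1$. In both cases the bound $\kappa$ is attained. The nonzero singular values of $C_{Q_0}$ are equal, so $\nu\op{C_{Q_0}}=\fro{C_{Q_0}}^2$. Together with \eqref{eq:three} and $\nu=1$ at $\theta=0$, this proves the remaining claims. \qed

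\section{Proof of Lemma \ref{lem:peaks}}
Let $\mathcal F\triangleq\{C_Q,W_Q:Q\in\mathcal Q\}$ and $m\triangleq\lceil\Lambda^6\rceil$. Let $\mathcal V$ consist of all sequences
\[
w=\frac1m\sum_{\omega\in A}F^\omega,\qquad F\in\mathcal F,\quad A\subset\Gamma,\quad|A|=m.
\]
Each satisfies $\nuc{w_t}\le1$ for all $t$.

\textbf{Step 1: the averages have small energy.} By Lemma \ref{lem:weights}, we can write $F=\sum_{n\ne0}F_n(s)e^{jn\theta}$ with $\sum_nn^2\fro{F_n(s)}^2=O(1)$. Cauchy--Schwarz gives
\[
\fro{w_t}^2\le O(1)\sum_{n\ne0}\frac1{n^2}\Big|\frac1m\sum_{\omega\in A}e^{jn\omega t}\Big|^2.
\]
Since $P$ is prime, the squared modulus sums over $t\in[P]$ to $P/m$ if $P\nmid n$, and to $P$ otherwise. Hence
\begin{equation}\label{eq:energy}
\|w\|_2^2=O(P/m).
\end{equation}

\textbf{Step 2: the averages have a small net.} Given $w$, sample $k$ frequencies from $A$ independently and uniformly. Apply Hoeffding's inequality and a union bound to the $Pd_ud_y$ entries of the average of $F^\omega$ over the sample. For a suitable $k=O(\Lambda^3)$, some sample gives an average within $1/(2\Lambda)$ of $w$ in the norm $\max_t\nuc\cdot$.

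Group the elements of $\mathcal V$ by their profile and such a sample, and keep one element of each group. This gives a $\Lambda^{-1}$-net $\mathcal V_0\subset\mathcal V$ in the same norm, with
\[
\log|\mathcal V_0|\le\log(|\mathcal F|P^k)=O(\Lambda^4).
\]

\textbf{Step 3: a good set exists.} Let $S_0\triangleq\{t:t<P/\Lambda\}$ and $S(w)\triangleq\{t:\nuc{w_t}>1/\Lambda\}$. Let $\mathcal S$ consist of the unions of $S_0$ with at most $\Lambda$ sets $S(w)$, $w\in\mathcal V_0$. Then $\log|\mathcal S|=O(\Lambda^5)$. By \eqref{eq:energy}, $|S(w)|=O(\Lambda^2P/m)$, so every $S\in\mathcal S$ has $O(P/\Lambda)$ elements.

Strict stability gives $\sum_{t\notin S_0}\op{a_t}\le L\Lambda/P$. Therefore, for $S\supset S_0$ and $w\in\mathcal V_0$,
\[
|\langle w,a\one_{S^c}\rangle|\le\frac LP+\sum_{t\in S(w)\setminus S}\op{a_t}.
\]
Start from $S=S_0$. While some $w\in\mathcal V_0$ makes the left side exceed $2L/P$, add $S(w)$ to $S$. Each step lowers $\sum_{t\notin S}\op{a_t}$ by more than $L/P$, so there are at most $\Lambda$ steps. Thus some $S\in\mathcal S$ satisfies $\max_{w\in\mathcal V_0}|\langle w,a\one_{S^c}\rangle|\le2L/P$.

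\textbf{Step 4: a good set can be learned.} Let $\check a$ be the estimate \eqref{eq:alias} from the pilot group. Choose $S\in\mathcal S$ to minimize $\max_{w\in\mathcal V_0}|\langle w,\check a\one_{S^c}\rangle|$. Apply \eqref{eq:tail} and \eqref{eq:energy} with a union bound over $\mathcal V_0\times\mathcal S$. With probability $1-o(1)$, every inner product in this criterion differs from its value at $a$ by
\[
O\Big(\sqrt{\Lambda/N}\cdot\sqrt{P/m}\cdot\Lambda^{5/2}\Big)=O(N^{-1/3}).
\]
By Step 3, the selected set then satisfies $\max_{w\in\mathcal V_0}|\langle w,b\rangle|=O(N^{-1/3})$. Passing from $\mathcal V_0$ to $\mathcal V$ adds at most $L/P$. Hence $|\langle w,b\rangle|\le c_0N^{-1/3}$ for all $w\in\mathcal V$.

For each $F\in\mathcal F$, it follows that fewer than $m$ grid frequencies have $\langle F^\omega,b\rangle>c_0N^{-1/3}$. Otherwise, the average over $m$ of them would violate the last bound. So \eqref{eq:quiet} fails at no more than $m|\mathcal F|=\Lambda^{O(1)}$ frequencies. \qed

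\section{Proof of Lemma \ref{lem:hidden}}
Extend every input by zero after its experiment ends, and reveal $\lceil T\rceil$ further noisy outputs. This can only increase the total variation distance. Let $\beta\triangleq\iint\fro h^2$ and $\eta\triangleq(1-\beta)/5$.

Let $x^{n,\omega}$ be the noiseless output of the complex filter $\tau T^{-1/2}h_n(t/T)e^{jn\omega t}R$, stacked over all experiments and divided by $\sigma$. After normalization, the data under \eqref{eq:bump} are Gaussian with identity covariance and mean
\[
x^\omega=\sum_ne^{jn\phi_\omega}x^{n,\omega}.
\]

\textbf{Step 1: average energy.} Put $\mathcal J(\omega)\triangleq\sum_n\|x^{n,\omega}\|^2$. For large $N$, the mean of $e^{jn\omega k}$ over $\Omega$ is zero whenever $0<|n|\le n_0$ and $0<|k|\le T$, because $p$ is prime. Therefore
\[
\frac1p\sum_{\omega\in\Omega}\mathcal J(\omega)=\frac{\tau^2}{\sigma^2T}\sum_{n,s}\sum_{i,t}\big\|h_n(s/T)Ru_t^{(i)}\big\|^2.
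\]
For a uniformly random orthogonal $R$, each summand has mean $\fro{h_n(s/T)}^2\|u_t^{(i)}\|^2/d_u$. The total input energy is at most $d_uND_u^2$. So we can fix $R$ for which the right side is at most
\[
(\beta+o(1))\tau^2ND_u^2/\sigma^2=2(\beta+o(1))\log T.
\]
By Markov's inequality, a fraction at least $\eta-o(1)$ of $\Omega$ satisfies
\begin{equation}\label{eq:low}
\mathcal J(\omega)\le2(\beta+\eta)\log T.
\end{equation}

\textbf{Step 2: near orthogonality.} Call two angles \emph{close} if their distance on the circle is at most $T^{\eta-1}$. By repeated summation by parts, the response of the filter with indices $n,\omega$ at frequency $\theta$ has norm at most
\[
c_k\,\tau T^{1/2}\big(1+T\operatorname{dist}(\theta,n\omega)\big)^{-k}
\]
for every $k$, where $c_k$ depends on $h$. If $n\omega$ and $n'\omega'$ are not close, Parseval's identity with $k>2/\eta$ gives
\begin{equation}\label{eq:orth}
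|(x^{n,\omega})^*x^{n',\omega'}|=O(\tau^2NT^{1-\eta k})=O(1/T).
\end{equation}

Let $\Omega_0$ consist of the nonresonant $\omega\in\Omega$ that satisfy \eqref{eq:low} and for which no two of the angles $n\omega$, $0<|n|\le n_0$, are close. For $0<|n|\le2n_0$, the points $n\omega$, $\omega\in\Omega$, are equally spaced. Hence only $O(pT^{\eta-1})$ of them are close to any given angle. With Lemma \ref{lem:equi}, this gives $|\Omega_0|\ge\eta p/2$ for large $N$.

By \eqref{eq:low} and \eqref{eq:orth}, $\|x^\omega\|^2\le2(\beta+2\eta)\log T$ on $\Omega_0$, for all phases. The same count shows that $(x^\omega)^\top x^{\omega'}=O(1/T)$ for all but a fraction $O(\Lambda T^{\eta-1})$ of the pairs in $\Omega'\times\Omega'$.

\textbf{Step 3: second moment.} Let $\mathcal L_\omega$ be the likelihood ratio of $f^\omega$ against the zero system, and let $\E_0$ denote expectation under the latter. Put
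\[
\tilde{\mathcal L}_\omega\triangleq\mathcal L_\omega\one\{\mathcal L_\omega\le T^{\beta+3\eta}\}.
\]
Under $f^\omega$, the variable $\log\mathcal L_\omega$ is Gaussian with mean $\|x^\omega\|^2/2$ and variance $\|x^\omega\|^2$. Hence $\E_0\tilde{\mathcal L}_\omega=1-o(1)$. Moreover,
\[
\E_0\tilde{\mathcal L}_\omega\tilde{\mathcal L}_{\omega'}\le\min\big\{\exp((x^\omega)^\top x^{\omega'}),\,T^{\beta+3\eta}\big\}.
\]
The average of $\tilde{\mathcal L}_\omega$ over $\Omega'$ therefore has second moment at most $e^{O(1/T)}+O(\Lambda T^{\beta+4\eta-1})=1+o(1)$. It thus tends to $1$ in $L^2$. Its $L^1$ distance from the average of $\mathcal L_\omega$ is $o(1)$. So the likelihood ratio of the mixture tends to $1$ in $L^1$, which is the claim. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:period}}
\textbf{Step 1: noise events for the upper bound.} Use the flat design, the tuning \eqref{eq:tuning} and the estimator \eqref{eq:estimator}. Condition on pilot data for which Lemma \ref{lem:peaks} holds. Let $E\subset\Gamma$ consist of the resonant frequencies and those that violate \eqref{eq:quiet}. Then $|E|=\Lambda^{O(1)}$.

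The main noise is independent of the pilot data, so $S$ and $E$ can be treated as fixed. By \eqref{eq:tail}, the following hold together with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] For all $\omega\in\Gamma$, $\op{((\hat a-a)\one_S)[\omega]}=o(\epsilon_N)$.
\item[(b)] For all $\omega\in E$ and $Q\in\mathcal Q$, both $\op{\hat b[\omega]-b[\omega]}$ and $|\langle W_Q^\omega,\hat b-b\rangle|$ are $o(\epsilon_N)$.
\item[(c)] For all $\omega\in\Gamma\setminus E$ and $Q\in\mathcal Q$, $\langle W_Q^\omega,\hat b-b\rangle\le(1+\gamma/2)z$.
\end{enumerate}
Indeed, (a) involves $O(P)$ real functionals of squared norm at most $|S|$. Their maximum is $O(\sqrt{|S|\Lambda/N})=O(N^{-1/3})$. Claim (b) involves $\Lambda^{O(1)}$ functionals of squared norm at most $P$. Their maximum is $O(N^{-1/3}\sqrt{\log\Lambda})$. Both bounds are $o(\epsilon_N)$, since $\epsilon_N\asymp N^{-1/3}\Lambda^{1/3}$.

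In (c), Lemmas \ref{lem:equi} and \ref{lem:weights} give $\|W_Q^\omega\one_{S^c}\|_2^2\le(\kappa+o(1))T$. Each inequality thus fails with probability at most $N^{-(1+\gamma/2)^2/3+o(1)}$, and there are at most $N^{1/3+o(1)}$ of them.

\textbf{Step 2: the upper bound.} We show that the error at every $\omega\in\Gamma$ is at most $\rho/2+2L/M+o(\epsilon_N)$. In the three cases below we omit terms that are $o(\epsilon_N)$.

\emph{Case $\omega\notin E$.} By \eqref{eq:quiet} and (c), $\omega$ is not flagged when $N$ is large. By \eqref{eq:quiet} and \eqref{eq:net}, $b[\omega]$ is negligible. The second term of \eqref{eq:estimator} has norm at most $\rho/2$. So (a) and \eqref{eq:bias} give the bound.

\emph{Case $\omega\in E$, flagged.} By (a) and (b), the estimate equals $a[\omega]$ up to a negligible term. The error is at most $2L/M$.

\emph{Case $\omega\in E$, not flagged.} By (a), (b) and \eqref{eq:bias}, the bound is immediate if $\op{\hat b[\omega]}\le\rho$. Otherwise the error is at most
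\begin{equation}\label{eq:case3}
\op{b[\omega]}-\frac\rho2+\frac2M\big(L-\|a\|_\star\big).
\end{equation}
Lemma \ref{lem:weights} gives $\langle C_Q^\omega-W_Q^\omega,b\rangle\le\|b\|_\star/T\le\|a\|_\star/T$. Since $\omega$ is not flagged, (b) and \eqref{eq:net} yield
\[
\op{b[\omega]}\le(1+\gamma)z+\|a\|_\star/T.
\]
As $2/M\le1/T$, the quantity \eqref{eq:case3} is at most $(1+\gamma)z+L/T-\rho/2=\rho/2+2L/M$.

By \eqref{eq:identities}, $\rho/2+2L/M\le(1+\gamma)\varphi(\mu)\epsilon_N$. Extension from $\Gamma$ adds $o(\epsilon_N)$. Letting $\gamma\to0$ slowly enough proves the upper bound of Theorem \ref{thm:period}. This argument did not use that $M$ is prime. Since $\varphi(\mu)\to1$ as $\mu\to\infty$, it also proves the upper bound of Theorem \ref{thm:main}.

\textbf{Step 3: an extremal peak.} Let $T=T_N$ and $p=P$ for Theorem \ref{thm:main}. Let $T=\min(T_N,M/2)$ and $p=M$ for Theorem \ref{thm:period}. In both cases $z=\tau\sqrt{\kappa T}$ satisfies $zT/2\le L$, with equality if $T=T_N$.

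Fix $0<\gamma<1/2$. Smooth profiles are dense in $L^2$ among real profiles on $0\le s\le1$ with zero mean in $\theta$. Approximating $(1-\gamma)\kappa^{-1/2}W_{Q_0}$ and using \eqref{eq:extremal}, we obtain a smooth $h$ with
\[
\iint\fro h^2<1,\qquad\iint s\op h<\frac{\sqrt\kappa}2,\qquad\iint\langle C_{Q_0},h\rangle>(1-2\gamma)\frac{3\sqrt\kappa}2.
\]
Given a design, apply Lemma \ref{lem:hidden} with $\Omega'=\Omega_0$ and zero phases, and put $Q_1\triangleq Q_0R\in\mathcal U$. By Lemma \ref{lem:equi}, for large $N$ and all $\omega\in\Omega_0$,
\begin{equation}\label{eq:peak}
\|f^\omega\|_\star\le\frac{zT}2,\qquad\re\tr\big(Q_1^*f^\omega[\omega]\big)\ge(1-2\gamma)\frac{3z}2.
\end{equation}

\textbf{Step 4: the lower bound for all designs.} Suppose that the systems $G_0$ and $G_\omega$, $\omega\in\Omega_0$, satisfy Assumption \ref{as:stable}, and that $\hinf{G_\omega-G_0}>2\epsilon$ for all $\omega$. For an estimator of accuracy $\epsilon$, the event $\hinf{\hat G-G_0}\le\epsilon$ has probability at least $1-\delta$ under $G_0$ and at most $\delta$ under every $G_\omega$. The mixture of the $G_\omega$ is then at total variation distance at least $1-2\delta$ from $G_0$.

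Take $G_0=0$, and let $G_\omega$ have impulse response $f^\omega$. By Lemma \ref{lem:hidden}, the distance is $o(1)$. So \eqref{eq:peak} forces
\[
\epsilon\ge(1-2\gamma)\frac{3z}4=(1-2\gamma)\epsilon_N
\]
for large $N$. Since $\gamma$ is arbitrary, this proves Theorem \ref{thm:main}.

\textbf{Step 5: the lower bound for periodic designs.} Define
\[
\Delta(\mathrm q)\triangleq\frac{1-\mathrm q^{-M}}M\cdot\frac{C_{Q_1}(0)}{\op{C_{Q_1}(0)}}.
\]
Then $\|\Delta\|_\star=1$. For $\omega\in\Omega_0$ we have $e^{-j\omega M}=-1$, so Lemma \ref{lem:weights} gives $\re\tr(Q_1^*\Delta(e^{j\omega}))=2/M$.

Under an $M$-periodic input, the observed output of $\Delta$ vanishes after the first $M$ samples. Its total energy is thus at most $2d_uD_u^2/M=o(1)$. Adding a bounded multiple of $\Delta$ to a system therefore changes the law of the data by $o(1)$ in total variation.

Apply the argument of Step 4 to the admissible systems
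\[
G_0=-L\Delta,\qquad G_\omega=\sum_tf_t^\omega\mathrm q^{-t}+\Big(L-\frac{zT}2\Big)\Delta.
\]
By \eqref{eq:peak}, their separation is at least $1-2\gamma$ times
\[
\frac{3z}2+\frac{4L-zT}M=\frac{2L}M+\frac LT+z=2\varphi(\mu)\epsilon_N.
\]
The first equality holds both when $T=M/2$ and when $zT=2L$. This proves Theorem \ref{thm:period}. \qed

\section{Proof of Theorem \ref{thm:linear}}
Let $T$ be as in the statement. The claimed error equals $3L/T$.

\textbf{Step 1: the upper bound.} Since $M\ge2T$, replacing $\hat a$ by $a$ in \eqref{eq:bartlett} gives an error of at most
\[
\frac{\|a\|_\star}T+\frac2M\big(L-\|a\|_\star\big)+\frac LP\le\frac LT+o(\epsilon_N).
\]
At nonresonant frequencies, the weights $(1-t/T)_+C_Q(\omega t)$ have squared norm $(1/6+o(1))T$, by Lemma \ref{lem:equi}. By \eqref{eq:tail}, \eqref{eq:net} and a union bound, the remaining error there is at most $(1+o(1))\tau\sqrt{T/6}=(2+o(1))L/T$, with probability $1-o(1)$. At the $\Lambda^{O(1)}$ resonant frequencies it is $o(\epsilon_N)$, as in (b) above. Extension from $\Gamma$ adds $o(\epsilon_N)$.

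\textbf{Step 2: the window of a linear estimator.} Suppose that some design and linear estimator achieve accuracy $\epsilon\le3L/T$. Fix a nonzero, infinitely differentiable $\psi\ge0$ with compact support in $(0,1)$ and $\int\psi^2<1$. Apply Lemma \ref{lem:hidden} with $p=P$ and $h=\sqrt2\,\psi(s)\cos\theta\;e_1e_1^\top$.

Restrict attention to systems with coefficients $g_te_1e_1^\top R$, where $g$ is a finite scalar sequence, and to the scalar estimate $e_1^\top\hat G(e^{j\omega})R^\top e_1$. By linearity, this estimate equals
\[
\sum_t\lambda_t(\omega)g_te^{-j\omega t}+\zeta(\omega),
\]
for some complex numbers $\lambda_t(\omega)$ and a symmetric random variable $\zeta(\omega)$.

We use the following fact twice: if $\Pr(|x+\zeta|\le\epsilon)>1/2$, then $|x|\le\epsilon$. It holds because the events $|x+\zeta|\le\epsilon$ and $|x-\zeta|\le\epsilon$ must intersect.

For $1\le t\le T$, let $G^{(t)}$ be the admissible system whose only nonzero scalar coefficient is $g_t=-L/t$. The fact gives $\frac Lt|1-\lambda_t(\omega)|\le\epsilon$, and hence $|1-\lambda_t(\omega)|\le3$.

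\textbf{Step 3: adding a hidden peak.} Fix $t$ and use the phases $\phi_\omega=-\omega t$. Adding $G^{(t)}$ to every system translates all output laws by the same vector, so Lemma \ref{lem:hidden} still applies.

The event $\hinf{\hat G-G^{(t)}}\le\epsilon$ has probability at least $1-\delta>1/2$ under $G^{(t)}$. For large $N$, it therefore has probability above $1/2$ under $G^{(t)}+f^\omega$ for all but a fraction $1/\Lambda$ of the $\omega\in\Omega_0$. Otherwise the exceptions would form a set $\Omega'$ that contradicts the lemma. This argument does not require $G^{(t)}+f^\omega$ to be admissible.

For each such $\omega$, apply the fact, multiply by $e^{j\omega t}$ and take real parts:
\begin{equation}\label{eq:lin}
\re\Big[\frac Lt\big(1-\lambda_t(\omega)\big)+\frac\tau{\sqrt{2T}}\sum_s\psi(s/T)\lambda_s(\omega)\big(1+e^{2j\omega(t-s)}\big)\Big]\le\epsilon.
\end{equation}

\textbf{Step 4: averaging.} Average \eqref{eq:lin} uniformly over $\omega\in\Omega_0$, and over $t$ with weights proportional to $t\psi(t/T)$. By Step 2, the left side is always $O(\epsilon_N)$, so the exceptional pairs contribute $o(\epsilon_N)$. By Lemma \ref{lem:equi}, the weighted average of $e^{2j\omega t}$ is $o(1)$, so the oscillating term also contributes $o(\epsilon_N)$.

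Let $\bar\lambda\in[-2,4]$ be the average of $\re\lambda_s(\omega)$ over $\Omega_0$ and over $s$, with weights proportional to $\psi(s/T)$. We obtain
\[
\epsilon+o(\epsilon_N)\ge\frac LT\,\frac{\int\psi}{\int s\psi}\,(1-\bar\lambda)+\tau\sqrt{\frac T2}\Big(\int\psi\Big)\bar\lambda.
\]
Now let $\psi$ approach $\sqrt3(1-s)$ in $L^2(0,1)$. In units of $L/T$, both coefficients on the right tend to $3$; for the second one, use $\tau\sqrt{T/6}=2L/T$. Since $\bar\lambda$ is bounded, it follows that $\epsilon\ge(3-o(1))L/T$. \qed

\end{document}
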